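\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{lmodern,microtype}
\usepackage[margin=25mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumitem}
\usepackage[hidelinks]{hyperref}
\setlist[enumerate]{leftmargin=2.6em,itemsep=2pt,topsep=4pt}
\allowdisplaybreaks[1]
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem*{question}{Question}
\newcommand{\R}{\mathbb R}
\newcommand{\X}{\mathcal X}
\newcommand{\Kinf}{\mathcal K_\infty}
\newcommand{\KL}{\mathcal{KL}}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\D}{D^+}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\dist}{dist}

\title{\textbf{Pointwise Dissipation Is Integral ISS with Bounded Relaxed Equilibria, up to One Stable State and Coordinates with Memory}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
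\maketitle

\begin{abstract}
De Iuliis and Pepe recently presented a time-delay system that is not input-to-state stable (ISS), although it has a Lyapunov--Krasovskii functional with a pointwise dissipation rate of class $\Kinf$. We determine which dynamics such a functional allows. After a decoupled state $\dot w=-w$ is adjoined, a retarded system admits one in suitable coordinates with finite memory if and only if it is integral ISS and its relaxed equilibria are bounded for bounded inputs. In particular, a resonant oscillator with saturated damping becomes a counterexample in this way.
\end{abstract}

\section{Introduction and the question}

It was conjectured in~\cite{cpmc} and~\cite[Conjecture~4]{survey} that a retarded system is ISS whenever a Lyapunov--Krasovskii functional (LKF) dissipates at a $\Kinf$ rate in the current value of the solution. This hypothesis implies integral ISS (iISS)~\cite{cgp}. It implies ISS under growth restrictions~\cite{cpmc,growth}, or when the same functional also certifies uniform global stability~\cite{mwcb}. De Iuliis and Pepe~\cite{dp} gave a counterexample to the general statement. A second one, which is uniformly globally stable, is reported in~\cite[Remark~2.19]{mwcb}.

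In~\cite{dp}, a growing quantity is stored as the height of a thin pulse. The pulse is renewed before it leaves the delay window, and its thinness hides it from the dissipation. We ask which systems can be hidden in this way. The answer is that every iISS system can, unless bounded inputs are able to hold it at rest arbitrarily far from the origin. Thus, apart from iISS, the only part of ISS that pointwise dissipation retains in all coordinates is a bound on equilibria. Where the earlier results give sufficient conditions or individual counterexamples, we obtain a necessary and sufficient condition, with no restriction on growth.

The storage mechanism is taken from~\cite{dp}. Comparing stability notions up to coordinates follows Gr\"une, Sontag and Wirth~\cite{gsw}, who treated ordinary differential equations and memoryless coordinates. We time the pulses by local cross-sections, a classical tool of topological dynamics; equilibria are likewise the only obstruction in the Bebutov--Kakutani embedding theorem~\cite{kakutani}. The final LKF is built from an available storage in the sense of Willems~\cite{willems}, whose regularity is proved by a finite-horizon argument of the kind used in converse theorems such as~\cite{asw}.

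\paragraph{Notation.}
The classes $\Kinf$ and $\KL$ have their usual meaning, $|\cdot|$ is the Euclidean norm, and $\omega(s)=\min\{1,\max\{0,s\}\}$. The space $\X^n_r=C([-r,0];\R^n)$ carries the maximum norm $\norm\cdot$, and $\bar c$ is the constant history with value $c$. A segment $z_t(\theta)=z(t+\theta)$ always has the length required by the functional applied to it. A \emph{system} is an equation
\begin{equation}
 \dot z(t)=g(z_t,u(t)),\qquad t\ge0,
 \label{eq:sys}
\end{equation}
where $g:\X^n_\Delta\times\R^m\to\R^n$ is Lipschitz on bounded sets and $g(0,0)=0$. Inputs are measurable and locally essentially bounded. We regard solutions as continuous curves on an interval $(-\infty,t_{\max})$, with an arbitrary continuous past.

The system is \emph{iISS} if all solutions exist for all times and, for some $\beta\in\KL$ and $\mu,\gamma\in\Kinf$,
\begin{equation}
 |z(t)|\le\beta(\norm{z_0},t)+\mu\Big(\int_0^t\gamma(|u(s)|)\dd s\Big),\qquad t\ge0.
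 \label{eq:iiss}
\end{equation}
It is \emph{ISS} if the integral can be replaced by the essential supremum of $|u|$ on $[0,t]$. An \emph{LKF} is a functional $V:\X^n_\Delta\to\R_{\ge0}$, Lipschitz on bounded sets, with $\alpha_1(|\phi(0)|)\le V(\phi)\le\alpha_2(\norm\phi)$ for some $\alpha_1,\alpha_2\in\Kinf$. It is \emph{coercive} if $\alpha_1(\norm\phi)\le V(\phi)$. The Driver derivative is $\D V(\phi,v)=\limsup_{h\downarrow0}[V(\phi_{h,v})-V(\phi)]/h$, where $\phi_{h,v}$ is the segment at time $h$ of the curve that continues $\phi$ with constant velocity $v$.

We call~\eqref{eq:sys} \emph{pointwise dissipative} if it satisfies the hypothesis of the conjecture: there are an LKF $V$ and $\alpha,\gamma\in\Kinf$ with
\begin{equation}
 \D V(\phi,g(\phi,u))\le-\alpha(|\phi(0)|)+\gamma(|u|)\quad\text{for all }\phi,u.
 \label{eq:pw}
\end{equation}
Inequalities of this type can be integrated along all solutions~\cite{survey}. We use two results from~\cite{cgp}, the second of which rests on~\cite{lw}.
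\begin{enumerate}[label=(F\arabic*)]
\item If an LKF satisfies~\eqref{eq:pw} with $\alpha$ merely continuous and positive definite, then the system is iISS.
\item An iISS system has a coercive LKF $U$ with $\D U(\phi,g(\phi,u))\le-\rho(\norm\phi)+\gamma_0(|u|)$ for all $\phi,u$, where $\rho$ is continuous and positive definite and $\gamma_0\in\Kinf$.
\end{enumerate}

A \emph{filter} is a map on continuous curves of the form $(Tz)(t)=\mathcal T(z_t)$, where $\mathcal T:\X^n_r\to\R^n$ is Lipschitz on bounded sets, $r<\infty$ and $\mathcal T(0)=0$. A \emph{change of coordinates} is a bijective filter whose inverse is a filter. It is therefore causal, time-invariant and of finite memory in both directions. Two systems are \emph{equivalent} if one change of coordinates maps the solutions of the first onto those of the second, for every input. Neither time nor the input is transformed. Equivalence preserves ISS and iISS (Lemma~\ref{lem:inv}).

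\begin{question}
Which systems are equivalent to a pointwise dissipative system, possibly after adjoining the decoupled scalar equation $\dot w=-w$?
\end{question}

\section{Relaxed equilibria, coordinates, and dynamics}

Rescaling time, we assume $\Delta=1$ in~\eqref{eq:sys}. For $M\ge0$, the set of \emph{relaxed equilibria} is
\begin{equation}
 E_M=\big\{c\in\R^n:\ 0\in\conv\{g(\bar c,u):|u|\le M\}\big\}.
 \label{eq:EM}
\end{equation}
At these points, rapid switching among inputs of size at most $M$ holds the state almost at rest. The system has \emph{bounded relaxed equilibria} if every $E_M$ is bounded. The \emph{augmented system} is
\begin{equation}
 \dot z(t)=g(z_t,u(t)),\qquad\dot w(t)=-w(t),\qquad w(t)\in\R.
 \label{eq:aug}
\end{equation}

Our coordinates depend on a functional $H$ and a function $\Psi$. Let $H:\X^n_3\to\R_{\ge0}$ and $H':\X^n_3\to\R$ be Lipschitz on bounded sets and vanish near $0$, with $\frac{\mathrm d}{\mathrm dt}H(z_t)=H'(z_t)$ along every continuous curve $z$. Let $\Psi:\R\to\R_{\ge0}$ be locally Lipschitz, nondecreasing, and zero on $(-\infty,1]$. Define
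\begin{equation}
 \boxed{p(t)=w(t)+H(z_t),\qquad y(t)=\frac{z(t)}{\Lambda(p_t)},\qquad
 \Lambda(p_t)=1+\int_{t-1}^t\Psi(p(s))\dd s.}
 \label{eq:T}
\end{equation}
The first step will write pulses into $p$. The second shrinks $z$ as long as a pulse lies in the window. The inverse is $z(t)=\Lambda(p_t)y(t)$, $w(t)=p(t)-H(z_t)$. Hence~\eqref{eq:T} is a change of coordinates with memory $4$, and it is the identity on uniformly small curves.

Both $H(z_t)$ and $\Lambda(p_t)$ are $C^1$ in $t$ along all continuous curves. Therefore~\eqref{eq:aug} is equivalent to
\begin{equation}
 \boxed{\begin{aligned}
 \dot y(t)&=\frac{g(z_t,u(t))-\big[\Psi(p(t))-\Psi(p(t-1))\big]y(t)}{\Lambda(p_t)},\\
 \dot p(t)&=-p(t)+H(z_t)+H'(z_t),
 \end{aligned}}
 \label{eq:new}
\end{equation}
where $z(s)$ abbreviates $\Lambda(p_s)y(s)$. With $x=(y,p)$, this is a system $\dot x(t)=f(x_t,u(t))$ on $\X^{n+1}_4$.

\begin{theorem}[Classification]
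\label{thm:main}
For every system~\eqref{eq:sys}, the following statements are equivalent.
\begin{enumerate}[label=\textup{(\roman*)}]
\item The system is iISS and has bounded relaxed equilibria.
\item The augmented system~\eqref{eq:aug} is equivalent to a pointwise dissipative system.
\item For some $H$ and $\Psi$ as above, system~\eqref{eq:new} is pointwise dissipative with a coercive LKF.
\end{enumerate}
Moreover, \textup{(i)} holds whenever~\eqref{eq:sys} itself is equivalent to a pointwise dissipative system.
\end{theorem}

The next theorem collects consequences for constant and periodic inputs. Its last part shows that the condition on equilibria disappears if a separate timing input is supplied, as it is in~\cite{dp}.

\begin{theorem}[Constant and periodic inputs]
\label{thm:inputs}
\leavevmode
\begin{enumerate}[label=\textup{(\roman*)}]
\item A pointwise dissipative system has, for every constant input $u_0$, an equilibrium $c$ with $\alpha(|c|)\le\gamma(|u_0|)$.
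\item There is a three-dimensional pointwise dissipative system all of whose solutions are unbounded under the scalar input $u(t)=2\cos t$.
\item If~\eqref{eq:sys} is iISS, then the system with inputs $(u,b)$
\begin{equation}
 \dot z=g\Big(z_t,\ \omega\big(\max_{[t-1,t]}q-\min_{[t-1,t]}q\big)\,u\Big),\qquad\dot q=-q+b,\qquad\dot w=-w
 \label{eq:clock}
\end{equation}
is equivalent to a pointwise dissipative system. For $b(t)=\sin2\pi t+2\pi\cos2\pi t$, the component $z$ of every solution obeys~\eqref{eq:sys} for all large $t$. It does so for all $t\ge0$ if $q_0(\theta)=\sin2\pi\theta$.
\end{enumerate}
\end{theorem}

In Theorem~\ref{thm:main}, (iii)$\Rightarrow$(ii) is immediate. Section~\ref{sec:nec} proves (ii)$\Rightarrow$(i), and Sections~\ref{sec:pulse} and~\ref{sec:lyap} prove (i)$\Rightarrow$(iii). Theorem~\ref{thm:inputs} is proved in Section~\ref{sec:inputs}.

\section{Invariance and necessity}
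\label{sec:nec}

For a change of coordinates $x=Tz$, there are $r>0$ and $\kappa\in\Kinf$ such that
\begin{equation}
 |x(t)|\le\kappa\big(\max_{[t-r,t]}|z|\big),\qquad|z(t)|\le\kappa\big(\max_{[t-r,t]}|x|\big).
 \label{eq:kappa}
\end{equation}

\begin{lemma}
\label{lem:inv}
Equivalence preserves ISS and iISS. Corresponding solutions are either both bounded or both unbounded as $t\to\infty$.
\end{lemma}
\begin{proof}
The last claim follows from~\eqref{eq:kappa}. Suppose that the $x$-system satisfies~\eqref{eq:iiss}, with $\beta(s,0)\ge s$. Solutions of the $z$-system then exist for all times. We may take $z$ constant before its initial segment, so that $|x(t)|\le\kappa(\norm{z_0})$ for $t\le0$. By~\eqref{eq:kappa},
\[
 |z(t)|\le\kappa\Big(2\beta\big(\kappa(\norm{z_0}),\max\{t-r,0\}\big)\Big)+\kappa\Big(2\mu\Big(\int_0^t\gamma(|u|)\dd s\Big)\Big).
\]
This gives iISS. The argument for ISS is identical.
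\end{proof}

Suppose now that $x=Tz$ makes~\eqref{eq:sys} equivalent to a system satisfying~\eqref{eq:pw}. By (F1) and Lemma~\ref{lem:inv}, system~\eqref{eq:sys} is iISS.

Let $c\in E_M$, and write $0=\sum_i\lambda_ig(\bar c,u_i)$ as a finite convex combination with $|u_i|\le M$. Let $u^j$ have period $1/j$ and equal $u_i$ on a fraction $\lambda_i$ of each period. The solution $z^j$ with constant past $c$ satisfies
\[
 z^j(t)-c=\int_0^tg(\bar c,u^j)\dd s+\int_0^t\big[g(z^j_s,u^j)-g(\bar c,u^j)\big]\dd s.
\]
The first integral is $O(1/j)$, uniformly in $t$. By Gronwall's inequality, $z^j\to c$ uniformly on $(-\infty,1]$. Hence $x^j=Tz^j$ converges uniformly there to $c'=\mathcal T(\bar c)$. Letting $j\to\infty$ in
\[
 V(x^j_1)-V(x^j_0)+\int_0^1\alpha(|x^j(s)|)\dd s\le\gamma(M)
\]
gives $\alpha(|c'|)\le\gamma(M)$. Since $T$ maps the constant curve $c$ to the constant curve $c'$, we obtain $|c|\le\kappa(\alpha^{-1}(\gamma(M)))$.

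This proves the last assertion of Theorem~\ref{thm:main}. Applied to~\eqref{eq:aug}, whose relaxed equilibria form the sets $E_M\times\{0\}$, it also proves (ii)$\Rightarrow$(i).

\section{Construction of the pulses}
\label{sec:pulse}

Assume (i). Take $U,\rho,\gamma_0$ from (F2), with $\alpha_1(\norm\phi)\le U(\phi)\le\alpha_2(\norm\phi)$. For $0<a\le b$, put
\[
 \rho[a,b]=\min\{\rho(s):\alpha_2^{-1}(a)\le s\le\alpha_1^{-1}(b)\}>0.
\]
Thus $a\le U(\phi)\le b$ implies $\rho(\norm\phi)\ge\rho[a,b]$. We work on dyadic levels of $U$, and set
\begin{equation}
 s_k=\alpha_2^{-1}(2^{k-1}),\qquad r_k=\alpha_1^{-1}(2^{k+2}),\qquad\rho_k=\min\{1,\rho[2^{k-3},2^{k+4}]\}.
 \label{eq:levels}
\end{equation}

\subsection{Large solutions keep moving}

Since $s_k\to\infty$ and every $E_M$ is bounded, there are an integer $k_0\ge3$ and numbers $M_k\ge1$ with $M_k\to\infty$ and $E_{M_k}\subset\{|c|<s_k\}$ for $k\ge k_0$. From now on $k\ge k_0$. The set
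\[
 \bigcup_{s_k\le|c|\le r_k}\conv\{g(\bar c,u):|u|\le M_k\}
\]
is compact by Carath\'eodory's theorem, and it omits $0$. Choose $d_k\in(0,1]$ so that its distance from $0$ is at least $2d_k$. Then choose $\gamma_1\in\Kinf$ with $\gamma_1\ge\gamma_0$ such that, for every $k$,
\begin{equation}
 \big(1+|g(\phi,u)|+|g(\phi,0)|\big)^2\le2^{-k}d_k\,\gamma_1(|u|)\qquad(\norm\phi\le r_k,\ |u|>M_k).
 \label{eq:gamma1}
\end{equation}
This is possible because a bounded set of values $u$ involves only finitely many $k$, and $|u|\le1$ involves none.

Let $K_k\subset\X^n_2$ be the closure of the set of all segments $z_t$, where $z$ solves~\eqref{eq:sys} with some input $u$, $t\ge2$, and
\begin{equation}
 2^{k-1}\le U(z_s)\le2^{k+2}\quad(t-2\le s\le t),\qquad\int_{t-2}^t\gamma_1(|u|)\dd s\le2^k.
 \label{eq:K}
\end{equation}

\begin{lemma}
\label{lem:K}
The set $K_k$ is compact and contains no constant function.
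\end{lemma}
\begin{proof}
Under~\eqref{eq:K}, the unit-length segments satisfy $s_k\le\norm{z_s}\le r_k$ for $s\in[t-2,t]$. By~\eqref{eq:gamma1}, $|\dot z|^2\le C_k+\gamma_1(|u|)$ almost everywhere on this interval, with $C_k$ depending only on $k$. The segments are therefore uniformly bounded and equicontinuous, and $K_k$ is compact.

Suppose that such segments $z^j_{t_j}$, with inputs $u^j$, converge to $\bar c$ in $\X^n_2$. Then $s_k\le|c|\le r_k$, and
\[
 \int_{t_j-1}^{t_j}g(z^j_s,u^j(s))\dd s=z^j(t_j)-z^j(t_j-1)\longrightarrow0.
\]
Let $\hat u^j$ equal $u^j$ where $|u^j|\le M_k$, and $0$ elsewhere. By~\eqref{eq:gamma1} and~\eqref{eq:K}, replacing $u^j$ by $\hat u^j$ changes the integral by at most $d_k$. Replacing $z^j_s$ by $\bar c$ then changes it by $o(1)$. The resulting integral lies in $\conv\{g(\bar c,u):|u|\le M_k\}$, so its norm is at least $2d_k$. This is a contradiction.
\end{proof}

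\subsection{A thin marker}

The next lemma turns motion into a timing signal. It involves no differential equation.

\begin{lemma}
\label{lem:marker}
Let $K\subset\X^n_2$ be compact and contain no constant function. Let $O\supset K$ be open, and let $\varepsilon>0$. There are $\delta\in(0,\frac12]$ and a functional $F:\X^n_2\to[0,1]$, Lipschitz on bounded sets and zero outside $O$, such that for every continuous $z:\R\to\R^n$ and every $t$:
\begin{enumerate}[label=\textup{(\alph*)}]
\item $\int_{t-1}^tF(z_s)\dd s\le\varepsilon$;
\item if $z_s\in K$ for all $s\in[t-1,t]$, then $F(z_s)=1$ on a subinterval of $[t-1,t]$ of length $2\delta$.
\end{enumerate}
\end{lemma}
\begin{proof}
If $K$ is empty, take $F=0$. Otherwise, for a smooth kernel $\zeta:(-2,0)\to\R^n$ with compact support, put
\[
 \xi(\phi)=\int_{-2}^0\zeta^\top\phi\dd\theta,\qquad
 \xi'(\phi)=-\int_{-2}^0\dot\zeta^\top\phi\dd\theta,\qquad
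 \xi''(\phi)=\int_{-2}^0\ddot\zeta^\top\phi\dd\theta.
\]
Along any continuous curve, $\xi'(z_s)$ and $\xi''(z_s)$ are the first two derivatives of $s\mapsto\xi(z_s)$. A nonconstant $\phi$ has a nonzero distributional derivative, so $\xi'(\phi)>4$ for some kernel. By compactness, there are $\xi_1,\dots,\xi_N$ with $\max_j\xi_j'>4$ on $K$.

Let $\chi(\phi)=\omega(1-\dist(\phi,K)/d)$, with $d>0$ so small that $\chi$ vanishes outside $O$. The support of $\chi$ is bounded. Let $\ell\in(0,1]$ be smaller than the distance from the supports of the kernels to $\{-2,0\}$. If $\chi(z_{s'})>0$ and $|s-s'|\le\ell$, then $\xi_j'(z_s)$ and $\xi_j''(z_s)$ involve only values of $z$ on $[s'-2,s']$. They are thus bounded by a constant $B\ge4$ independent of $z$ and $\ell$. Decreasing $\ell$ so that $B\ell\le1$, we obtain
\begin{equation}
 |\xi_j'(z_s)|\le B,\qquad|\xi_j'(z_s)-\xi_j'(z_{s'})|\le1\qquad\big(\chi(z_{s'})>0,\ |s-s'|\le\ell\big).
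 \label{eq:slow}
\end{equation}

For $0<\eta<1/3$, let $\Pi:\R\to[0,1]$ be Lipschitz and $\ell$-periodic, equal to $1$ on $[0,\eta\ell]$, with integral $2\eta\ell$ over a period. Define
\[
 F(\phi)=\chi(\phi)\max_{1\le j\le N}\omega\big(\xi_j'(\phi)-2\big)\,\Pi\big(\xi_j(\phi)\big).
\]

\paragraph{The marker is thin.}
Cover $[t-1,t]$ by at most $2/\ell$ intervals $I$ of length $\ell$. Suppose that $\chi(z_s)\,\omega(\xi_j'(z_s)-2)$ is nonzero somewhere on $I$. Then~\eqref{eq:slow} gives $1\le\xi_j'(z_s)\le B$ throughout $I$. Hence $\xi_j(z_s)$ traverses an interval of length at most $B\ell$, and
\[
 \int_I\Pi(\xi_j(z_s))\dd s\le\int_I\Pi(\xi_j(z_s))\,\xi_j'(z_s)\dd s\le2(B+1)\eta\ell.
\]
Summing over $j$ and $I$ bounds the integral in (a) by $4N(B+1)\eta$. Fix $\eta$ so that this is at most $\varepsilon$.

\paragraph{The marker reaches one.}
In case (b), $\xi_j'(z_{t-1})>4$ for some $j$. On $[t-1,t-1+\ell]$ we then have $\chi(z_s)=1$ and $3\le\xi_j'(z_s)\le B$. Thus $\xi_j(z_s)$ increases by at least $3\ell$ and crosses a whole interval of length $\eta\ell$ on which $\Pi=1$. The crossing lasts at least $2\delta:=\eta\ell/B$.
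\end{proof}

\subsection{Choice of the coordinates}

Apply Lemma~\ref{lem:marker} with
\[
 K=K_k,\qquad O=\{\phi\in\X^n_2:2^{k-2}<U(\phi|_{[-1,0]})<2^{k+3}\},\qquad\varepsilon=4^{-k}\rho_k,
\]
and call the results $F_k$ and $\delta_k$. Set
\begin{equation}
 \boxed{H(z_t)=\sum_{k\ge k_0}\frac{2^{k+2}}{\delta_k}\int_{t-\delta_k}^tF_k(z_s)\dd s.}
 \label{eq:H}
\end{equation}
Its derivative along continuous curves is $H'(z_t)=\sum_k2^{k+2}\delta_k^{-1}[F_k(z_t)-F_k(z_{t-\delta_k})]$. On a bounded subset of $\X^n_3$ only finitely many terms are nonzero, and near $0$ all terms vanish. So $H$ and $H'$ have the required properties. Finally, choose a piecewise linear nondecreasing $\Psi$, zero on $(-\infty,1]$, with
\begin{equation}
 \delta_k\Psi(2^{k+1})\ge\frac{r_k}{\alpha_1^{-1}(\rho_k)}\qquad(k\ge k_0).
 \label{eq:Psi}
\end{equation}

\section{Global Lyapunov estimates}
\label{sec:lyap}

System~\eqref{eq:new} is iISS by Lemma~\ref{lem:inv}. Fix a locally Lipschitz $\alpha_0\in\Kinf$ with $\alpha_0(2s)\le\min\{\alpha_1(s),s\}$, and put
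\begin{equation}
 Q(\phi)=\omega(\norm\phi-1)\,\alpha_0(|\phi(0)|),\qquad\phi\in\X^{n+1}_4.
 \label{eq:Q}
\end{equation}
We first bound the integral of $Q$ along solutions, and then convert this bound into an LKF.

\subsection{An integral estimate}

\begin{lemma}
\label{lem:int}
There are a nondecreasing $\sigma:\R_{\ge0}\to\R_{\ge0}$ and $\gamma_2\in\Kinf$ such that every solution of~\eqref{eq:new} satisfies
\begin{equation}
 \int_0^tQ(x_s)\dd s\le\sigma(\norm{x_0})+\int_0^t\gamma_2(|u(s)|)\dd s,\qquad t\ge0.
 \label{eq:int}
\end{equation}
\end{lemma}
\begin{proof}
By causality, it suffices to treat inputs with compact support and to integrate over $[0,\infty)$. Let $(z,w)$ be the corresponding solution of~\eqref{eq:aug}, and let $\nu(t)=U(z_t)$. The values of $z$ on $[-3,0]$ and the number $w(0)$ are bounded in terms of $\norm{x_0}$. By~\eqref{eq:T},
\begin{equation}
 \alpha_0(|x(t)|)\le\alpha_1(|y(t)|)+|w(t)|+H(z_t),\qquad\alpha_1(|y(t)|)\le\alpha_1(|z(t)|)\le\nu(t).
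 \label{eq:split}
\end{equation}

For $I=[a,b]\subset[0,\infty)$, define the additive interval function
\[
 P(I)=\nu(a)-\nu(b)+\int_I\big(2\gamma_1(|u|)+|w|\big)\dd s.
\]
Integrating (F2) gives the first of the inequalities
\begin{equation}
 P(I)\ge\int_I\big(\rho(\norm{z_s})+\gamma_1(|u|)+|w|\big)\dd s,\qquad P(I)\ge\max_I\nu-\min_I\nu,
 \label{eq:P}
\end{equation}
where $z_s$ has unit length. For the second, note that $\nu(a)-\nu(b)\le P(I)$ and $\nu(b)-\nu(a)\le\int_I\gamma_1(|u|)\dd s\le P(I)$, and apply this to subintervals. Also,
\begin{equation}
 P_\infty:=\sup_{t\ge0}P([0,t])\le\nu(0)+|w(0)|+2\int_0^\infty\gamma_1(|u|)\dd s.
 \label{eq:Pinf}
\end{equation}

\paragraph{Cost of the pulses.}
Let $I$ have length $1$, and suppose $F_k(z_s)\ne0$ for some $s\in I$. Then $2^{k-2}<\nu(s)<2^{k+3}$. By~\eqref{eq:P}, either $P(I)\ge1$, or $\nu$ stays in $[2^{k-3},2^{k+4}]$ on $I$. In both cases $P(I)\ge\rho_k$. Lemma~\ref{lem:marker}(a) now gives
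\[
 \sum_{k\ge k_0}2^{k+2}\int_IF_k(z_s)\dd s\le\sum_{k\ge3}2^{2-k}P(I)=P(I).
\]
Summing over consecutive unit intervals and using Fubini's theorem in~\eqref{eq:H}, we obtain
\begin{equation}
 \int_0^\infty H(z_t)\dd t\le P_\infty+\sum_{k\ge k_0}2^{k+2}\int_{-1}^0F_k(z_s)\dd s.
 \label{eq:costH}
\end{equation}
The last sum is bounded in terms of $\norm{x_0}$.

\paragraph{Cost of the rescaled state.}
We claim that, for a constant $C$ independent of the solution,
\begin{equation}
 \alpha_1(|y(t)|)\le C\,P([t-5,t])\qquad\text{whenever }t\ge5\text{ and }\norm{x_t}>1.
 \label{eq:costy}
\end{equation}
Write $I=[t-5,t]$ and $R=\nu(t)$. If $P(I)\ge R/4$, the claim follows from~\eqref{eq:split}. Otherwise, since $|w|$ is nonincreasing, \eqref{eq:P} gives
\begin{equation}
 \tfrac34R\le\nu\le\tfrac54R\ \text{ on }I,\qquad\int_I\gamma_1(|u|)\dd s\le\tfrac14R,\qquad|w|\le\tfrac14R\ \text{ on }[t-4,t].
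 \label{eq:quiet}
\end{equation}

Suppose first that $2^k\le R<2^{k+1}$ with $k\ge k_0$. By~\eqref{eq:K} and~\eqref{eq:quiet}, $z_s\in K_k$ for all $s\in[t-1,t]$. Lemma~\ref{lem:marker}(b) provides a subinterval of length $2\delta_k$ on which $F_k(z_s)=1$. On its second half, $H(z_s)\ge2^{k+2}$, and hence $p(s)\ge2^{k+1}$. Therefore $\Lambda(p_t)\ge\delta_k\Psi(2^{k+1})$. Since $|z(t)|\le r_k$, inequalities~\eqref{eq:Psi} and~\eqref{eq:P} yield
\[
 \alpha_1(|y(t)|)\le\rho_k\le P(I).
\]

Suppose next that $R<2^{k_0}$. Fix $R_0\in(0,1)$ with $\alpha_1^{-1}(2R_0)+R_0\le1$. If $R\le R_0$, then $\nu<2$ on $I$, so every $F_k(z_s)$ vanishes there. On $[t-4,t]$ we would then have $H(z_s)=0$ and $|x|\le|z|+|w|\le1$, contrary to $\norm{x_t}>1$. Thus $R>R_0$, and
\[
 P(I)\ge\rho[R_0/2,2^{k_0+1}]>0,\qquad\alpha_1(|y(t)|)\le2^{k_0}.
\]
This proves~\eqref{eq:costy}.

\paragraph{Summation.}
We have $\int_5^\infty P([t-5,t])\dd t\le5P_\infty$, and $\nu\le\nu(0)+P_\infty$ on $[0,5]$. Since $Q(x_t)=0$ when $\norm{x_t}\le1$, estimates~\eqref{eq:split} and~\eqref{eq:costy} give
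\[
 \int_0^\infty Q(x_t)\dd t\le5\nu(0)+5(1+C)P_\infty+|w(0)|+\int_0^\infty H(z_t)\dd t.
\]
Inserting~\eqref{eq:costH} and~\eqref{eq:Pinf} proves the lemma.
\end{proof}

\subsection{A Lipschitz storage functional}

\begin{lemma}
\label{lem:storage}
There are $\gamma_3\in\Kinf$ and $S:\X^{n+1}_4\to\R_{\ge0}$, Lipschitz on bounded sets and zero near $0$, such that
\[
 \D S(\phi,f(\phi,u))\le-Q(\phi)+\gamma_3(|u|)\quad\text{for all }\phi,u.
\]
\end{lemma}
\begin{proof}
Let $L(r)$ be a continuous nondecreasing bound for the Lipschitz constant of $f$ on $\{\norm\phi\le r,\ |u|\le r\}$. Enlarge $\gamma_2$ so that $L(r)\le L(0)+\gamma_2(r)$, and so that iISS of~\eqref{eq:new} takes the form
\begin{equation}
 \norm{x_t}\le\beta(\norm{x_0},t)+\mu\Big(\int_0^t\gamma_2(|u|)\dd s\Big).
 \label{eq:hist}
\end{equation}
We call the integral of $\gamma_2(|u|)$ over an interval the \emph{energy} on that interval. Choose $d\in(0,1]$ and $\varepsilon_0>0$ with $\beta(d,0)+\mu(\varepsilon_0)\le1$. Put $A=1+\sigma(1)/\varepsilon_0$ and $\gamma_3=(1+A)\gamma_2$. With $x$ the solution from $\phi$ under $u$, define
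\[
 J(\phi,t,u)=\int_0^t\big[Q(x_s)-\gamma_3(|u(s)|)\big]\dd s,\qquad S(\phi)=\sup_{t\ge0,\,u}J(\phi,t,u).
\]
By~\eqref{eq:int}, $0\le S(\phi)\le\sigma(\norm\phi)$, and $J(\phi,t,u)>0$ forces the energy on $[0,t]$ to be at most $\sigma(\norm\phi)/A$. If $\norm\phi\le d$, that energy is at most $\varepsilon_0$. Then $\norm{x_s}\le1$ and $Q(x_s)=0$ on $[0,t]$, which contradicts $J>0$. Hence $S(\phi)=0$ for $\norm\phi\le d$.

\paragraph{A finite horizon.}
Fix $R>0$ and put $R'=\beta(R,0)+\mu(\sigma(R))$. Choose $t_0,\varepsilon_1>0$ with $\beta(R',t_0)+\mu(\varepsilon_1)\le d$, and an integer $N>\sigma(R)/\varepsilon_1$. Suppose $\norm\phi\le R$, $J(\phi,t,u)>0$ and $t>Nt_0$. The energy on $[0,t]$ is at most $\sigma(R)$, so $\norm{x_s}\le R'$ there. One of the first $N$ consecutive intervals of length $t_0$ has energy at most $\varepsilon_1$. At its right endpoint $t'$, estimate~\eqref{eq:hist} gives $\norm{x_{t'}}\le d$. Consequently
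\[
 J(\phi,t,u)\le J(\phi,t',u)+S(x_{t'})=J(\phi,t',u).
\]
On the ball of radius $R$, the supremum can therefore be restricted to $t\le Nt_0$ and to inputs with energy at most $\sigma(R)$.

\paragraph{Regularity and dissipation.}
For such $t$ and $u$, two solutions starting in that ball stay in the ball of radius $R'$. There $f(\cdot,u(s))$ has Lipschitz constant at most $2L(R')+\gamma_2(|u(s)|)$. Gronwall's inequality gives
\[
 \norm{x_s-\tilde x_s}\le e^{2Nt_0L(R')+\sigma(R)}\norm{x_0-\tilde x_0},\qquad0\le s\le t.
\]
The functionals $J(\cdot,t,u)$ thus have a common Lipschitz constant on the ball of radius $R$, and so does $S$.

Finally, let $u$ be constant on $[0,h]$. Concatenating inputs gives $S(\phi)\ge J(\phi,h,u)+S(x_h)$. Since $\norm{x_h-\phi_{h,f(\phi,u)}}=o(h)$ and $S$ is locally Lipschitz, division by $h$ yields the Driver estimate.
\end{proof}

Apply (F2) to~\eqref{eq:new}, obtaining $\tilde U,\tilde\rho,\tilde\gamma_0$. Then $V=\tilde U+S$ is a coercive LKF, and
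\[
 \D V(\phi,f(\phi,u))\le-\tilde\rho(\norm\phi)-Q(\phi)+(\tilde\gamma_0+\gamma_3)(|u|).
\]
Set $\alpha(0)=0$ and, for $s>0$,
\[
 \alpha(s)=\alpha_0(s)\,\inf_{r\ge s}\min\Big\{1,\ \omega(r-1)+\frac{\tilde\rho(r)}{\alpha_0(r)}\Big\}.
\]
The infimum is positive, continuous and nondecreasing in $s$, and it equals $1$ for $s\ge2$. Hence $\alpha\in\Kinf$. Taking $s=|\phi(0)|$ and $r=\norm\phi$ shows that $\alpha(|\phi(0)|)\le Q(\phi)+\tilde\rho(\norm\phi)$. Therefore
\begin{equation}
 \boxed{\D V(\phi,f(\phi,u))\le-\alpha(|\phi(0)|)+(\tilde\gamma_0+\gamma_3)(|u|).}
\end{equation}
This proves (i)$\Rightarrow$(iii) and completes the proof of Theorem~\ref{thm:main}.

\section{Constant inputs, periodic inputs, and examples}
\label{sec:inputs}

\subsection{Proof of Theorem~\ref{thm:inputs}}

\paragraph{Constant inputs.}
We use the following classical result~\cite[Section~4.1]{hale}. Consider an autonomous retarded equation whose right-hand side is Lipschitz on bounded sets. If bounded sets have bounded forward orbits, and all solutions eventually remain in one bounded set, then the equation has a constant solution.

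Let~\eqref{eq:sys} be pointwise dissipative. By Theorem~\ref{thm:main}, $E_{|u_0|}\subset\{|c|<R\}$ for some $R$. Consider
\[
 \dot z(t)=g\big(z_t,\ \omega(R+1-\norm{z_t})\,u_0\big),
\]
and take $U$ from (F2), with upper bound $\alpha_2$. While $U(z_t)\ge\alpha_2(R+1)$, the input vanishes and $U$ decreases at rate at least $\rho(\norm{z_t})$. Hence $U(z_t)\le\max\{U(z_0),\alpha_2(R+1)\}$ for all $t\ge0$, and $U(z_t)\le\alpha_2(R+1)$ eventually. As $U$ is coercive, there is a constant solution $c$. It belongs to $E_{|u_0|}$, so $|c|<R$ and $g(\bar c,u_0)=0$. Evaluating~\eqref{eq:pw} at $(\bar c,u_0)$ gives $\alpha(|c|)\le\gamma(|u_0|)$.

\paragraph{Resonance.}
Consider the oscillator with saturated damping
\begin{equation}
 \dot z_1=z_2,\qquad\dot z_2=-z_1-\tanh z_2+u.
 \label{eq:osc}
\end{equation}
For $W=\sqrt{1+|z|^2}-1$ we have $\dot W=z_2(u-\tanh z_2)/\sqrt{1+|z|^2}\le|u|$. For $u=0$, the origin is globally asymptotically stable by LaSalle's principle. For an ordinary differential equation and a smooth, proper, positive definite $W$, these two facts imply iISS~\cite[Theorem~1]{asw}. Moreover, $E_M=[-M,M]\times\{0\}$. Theorem~\ref{thm:main} therefore turns~\eqref{eq:osc} into a three-dimensional pointwise dissipative system. Under $u=2\cos t$,
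\[
 \frac{\mathrm d}{\mathrm dt}(z_1\sin t+z_2\cos t)=(2\cos t-\tanh z_2)\cos t\ge2\cos^2t-|\cos t|.
\]
The right-hand side has mean $1-2/\pi>0$. Every solution of~\eqref{eq:osc} is thus unbounded, and Lemma~\ref{lem:inv} proves (ii).

\paragraph{A timing input.}
In~\eqref{eq:clock}, $z$ solves~\eqref{eq:sys} with an input of norm at most $|u|$, and $q$ solves a stable linear equation. So the $(z,q)$-system is iISS. On constant histories the factor multiplying $u$ vanishes. A relaxed equilibrium $(c,c')$ for the input bound $M$ therefore has $g(\bar c,0)=0$ and $|c'|\le M$, and iISS forces $c=0$. Hence Theorem~\ref{thm:main} applies. For the stated $b$ we have $q(t)=\sin2\pi t+q(0)e^{-t}$ for $t\ge0$. The factor multiplying $u$ is then $1$ for all large $t$, and for all $t\ge0$ if $q_0(\theta)=\sin2\pi\theta$. This proves (iii).

\subsection{Two planar examples}

Let $\Omega$ be the rotation of $\R^2$ by a right angle, and compare
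\begin{equation}
 \dot z=(u^2-1)z+\Omega z\qquad\text{and}\qquad\dot z=(u^2-1)z+u\,\Omega z.
 \label{eq:two}
\end{equation}
The norm $|z|$ evolves identically in the two systems. Both are iISS by (F1), since $W=\frac12\log(1+|z|^2)$ satisfies $\dot W\le-|z|^2/(1+|z|^2)+u^2$. Neither is ISS, since $u\equiv2$ produces exponential growth. In both, the origin is the only equilibrium for every constant input.

For the first system, $(\Omega c)^\top g(\bar c,u)=|c|^2$ for all $u$, so $E_M=\{0\}$. By Theorem~\ref{thm:main}, its augmented system is equivalent to a counterexample to the conjecture. For the second, the inputs $u=\pm1$ give opposite velocities, so $E_1=\R^2$. No change of coordinates makes it, or its augmented system, pointwise dissipative. The convex hull in~\eqref{eq:EM} is therefore essential.

\section{Conclusions}

Up to one decoupled stable state and a change of coordinates with finite memory, pointwise dissipation is exactly iISS together with bounded relaxed equilibria. Every system with these two properties that fails to be ISS yields a counterexample to the conjecture, through the pulse mechanism of~\cite{dp}.

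The classification concerns general $\Kinf$ bounds, as in the conjecture. Our $H$ and $\Psi$ come from a compactness argument, and we do not obtain the quadratic bounds or the polynomial growth of the example in~\cite{dp}. We also leave open whether the state $w$ can be dispensed with.

\begin{thebibliography}{99}
\bibitem{asw}
D.~Angeli, E.~D.~Sontag, and Y.~Wang, ``A characterization of integral input-to-state stability,'' \emph{IEEE Transactions on Automatic Control}, vol.~45, pp.~1082--1097, 2000.

\bibitem{cgp}
A.~Chaillet, G.~G\"oksu, and P.~Pepe, ``Lyapunov--Krasovskii characterizations of integral input-to-state stability of delay systems with nonstrict dissipation rates,'' \emph{IEEE Transactions on Automatic Control}, vol.~67, pp.~3259--3272, 2022.

\bibitem{survey}
A.~Chaillet, I.~Karafyllis, P.~Pepe, and Y.~Wang, ``The ISS framework for time-delay systems: a survey,'' \emph{Mathematics of Control, Signals, and Systems}, vol.~35, pp.~237--306, 2023.

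\bibitem{cpmc}
A.~Chaillet, P.~Pepe, P.~Mason, and Y.~Chitour, ``Is a point-wise dissipation rate enough to show ISS for time-delay systems?,'' in \emph{Proceedings of the 20th IFAC World Congress}, 2017.

\bibitem{dp}
V.~De Iuliis and P.~Pepe, ``A candidate counterexample to a conjecture on ISS for time-delay systems,'' arXiv:2609.22491, 2026.

\bibitem{gsw}
L.~Gr\"une, E.~D.~Sontag, and F.~R.~Wirth, ``Asymptotic stability equals exponential stability, and ISS equals finite energy gain---if you twist your eyes,'' \emph{Systems \& Control Letters}, vol.~38, pp.~127--134, 1999.

\bibitem{hale}
J.~K.~Hale, \emph{Asymptotic Behavior of Dissipative Systems}. American Mathematical Society, 1988.

\bibitem{kakutani}
S.~Kakutani, ``A proof of Beboutov's theorem,'' \emph{Journal of Differential Equations}, vol.~4, pp.~194--201, 1968.

\bibitem{growth}
I.~Karafyllis, P.~Pepe, Y.~Wang, and A.~Chaillet, ``Growth conditions for global exponential stability and exp-ISS of time-delay systems under point-wise dissipation,'' arXiv:2205.07706, 2022.

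\bibitem{lw}
Y.~Lin and Y.~Wang, ``Lyapunov descriptions of integral-input-to-state-stability for systems with delays,'' in \emph{Proceedings of the IEEE Conference on Decision and Control}, 2018.

\bibitem{mwcb}
A.~Mironchenko, F.~Wirth, A.~Chaillet, and L.~Brivadis, ``A superposition approach for the ISS Lyapunov-Krasovskii theorem with pointwise dissipation,'' arXiv:2603.15346, revised version, 2026.

\bibitem{willems}
J.~C.~Willems, ``Dissipative dynamical systems, Part I: General theory,'' \emph{Archive for Rational Mechanics and Analysis}, vol.~45, pp.~321--351, 1972.
\end{thebibliography}
\end{document}
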